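\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lab}{\mathrm{Lab}}
\newcommand{\ph}[1]{\mathsf{#1}}
\newcommand{\defi}[1]{\textbf{#1}}

\title{Approximate Equilibria in Finite Space Mean-Field Type Games:\\ Three Coalitions Suffice, Two Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mean-field type game (MFTG), finitely many coalitions compete, each made of a continuum of cooperative agents. Learning algorithms for these games look for stationary policies whose exploitability is small from every initial distribution. We ask when such policies exist in finite spaces without common noise. The answer depends on the number $m\ge2$ of coalitions and on the Lipschitz constant $L>0$ of the sets of distributions that they can reach in one step. Under mild conditions, existence is guaranteed if and only if $m\ge3$ and $L\le1$. In that case, the coalitions can store the state of a quantized game in their own distributions and recover it by majority vote. In every other case, we construct a game whose exploitability is bounded away from zero. In particular, there is a two-coalition game that has no approximate equilibrium, but acquires one when we add a third coalition with no reward and no effect on the others.
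\end{abstract}

\section{Introduction}

Many strategic situations involve a few large groups whose members cooperate internally. Mean-field type games (MFTGs) model them by letting one central player control the distribution of each group~\citep{tembine}. For finite state and action spaces, \citet{shao} reformulated an MFTG as a Markov game on a product of simplexes and proposed two reinforcement learning methods. One applies Nash Q-learning~\citep{hu} to a quantized game, and the other trains neural networks. Both return a single stationary policy per coalition, to be used from all initial distributions, and both are evaluated by their exploitability.

This raises a question that precedes the choice of an algorithm: \emph{can the exploitability be made small at all?} Each quantized game has an equilibrium~\citep{fink}. However, the error bound of \citet[Theorem 3.2]{shao} concerns Q-functions, and it assumes that one policy profile is best for all coalitions at once. The general theorems on stationary $\varepsilon$-equilibria~\citep{whitt,nowak,saldi} do not apply either. They require transitions that have densities or are at least setwise continuous, whereas the mean field evolves deterministically. For deterministic transitions, \citet{levy} showed that stationary $\varepsilon$-equilibria can fail to exist.

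MFTGs have a feature that general Markov games lack. Each coalition steers its own component of the state within a convex set, so it can write a message there at almost no cost. Hiding information in small perturbations is an old idea in decentralized control~\citep{bismut,sandell}. \citet{barlo} used it to implement equilibria of repeated games with one period of memory, and found that three players can do more than two. We show that in MFTGs this feature decides whether approximate equilibria exist.

{\bf Main contributions.}
\begin{enumerate}
\item We prove that stationary $\varepsilon$-equilibria exist when there are at least three coalitions and the dynamics are nonexpansive (Theorem~\ref{thm:main}). The discount factor is arbitrary, and no common noise, concavity or common interest is needed.
\item We prove that both conditions are sharp (Theorem~\ref{thm:counter}). Existence fails for two coalitions, however strongly the dynamics contract. It fails for any number of coalitions once any expansion is allowed.
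\item For contractive dynamics and at least three coalitions, we turn any equilibrium of the quantized game into a profile with an explicit exploitability bound. The same profile works in large finite populations (Theorem~\ref{thm:grid}).
\item We show that exploitability can always be made small at \emph{almost} every initial distribution (Theorem~\ref{thm:ae}). A fixed test set therefore cannot reveal the obstruction.
\end{enumerate}

Section~\ref{sec:model} presents the model and the main result. Section~\ref{sec:exist} constructs the equilibria, Section~\ref{sec:counter} describes the counterexamples, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Definition of the model}\label{sec:model}

\subsection{Mean-field type game}

We use the model of \citet{shao}. There are $m\ge2$ coalitions and a discount factor $\gamma\in(0,1)$. Agents of coalition $i$ have finite state and action spaces $S^i$ and $A^i$. The mean-field state space is $\bar S=\prod_i\Delta(S^i)$, with distance $d(\mu,\nu)=\max_i\|\mu^i-\nu^i\|_1$. The rewards $r^i(x,a,\mu)$ and the kernels $p^i(\cdot|x,a,\mu)$ are Lipschitz in $\mu$. We write $L_p$ for the Lipschitz constant of the kernels in the norm $\|\cdot\|_1$.

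At each step, the central players simultaneously choose mean-field actions $\bar a^i\in\bar A^i=\Delta(A^i)^{S^i}$. The next distribution and the reward of coalition $i$ are
\begin{align*}
\bar F^i(\mu,\bar a^i)&=\sum_{x,a}\mu^i(x)\bar a^i(a|x)p^i(\cdot|x,a,\mu),\\
\bar r^i(\mu,\bar a^i)&=\sum_{x,a}\mu^i(x)\bar a^i(a|x)r^i(x,a,\mu).
\end{align*}
A \defi{stationary policy} is a Borel map $\bar\pi^i:\bar S\to\Delta(\bar A^i)$. Central players may thus randomize, independently of each other, as they do in Nash Q-learning. We denote by $\bar v^i(\mu,\bar\pi)$ the expected discounted reward of player $i$ from $\mu$.

\begin{definition}[Approximate equilibrium]
The \defi{exploitability} of player $i$ at $\mu$ is
\[
\cE^i(\bar\pi;\mu)=\sup_{\tilde\pi^i}\bar v^i(\mu,(\tilde\pi^i,\bar\pi^{-i}))-\bar v^i(\mu,\bar\pi).
\]
A stationary profile is an \defi{$\varepsilon$-equilibrium} if $\cE^i(\bar\pi;\mu)\le\varepsilon$ for all $i$ and all $\mu\in\bar S$.
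\end{definition}

The case $\varepsilon=0$ is Definition 2.6 of \citet{shao}. We let $\tilde\pi^i$ depend on the history. This does not change the supremum: in a discounted Borel MDP with a given initial state, stationary policies come arbitrarily close to the optimal value~\citep{blackwell}.

\subsection{Reachable sets}

It is convenient to think that a central player picks her next distribution directly. We define her \defi{reachable set} and her best reward for reaching one of its points:
\[
Y^i(\mu)=\bar F^i(\mu,\bar A^i),\qquad R^i(\mu,y)=\max\{\bar r^i(\mu,\bar a):\bar F^i(\mu,\bar a)=y\}.
\]
The set $Y^i(\mu)$ is compact and convex.

\begin{assumption}\label{assm}
For each $i$:\\
{\bf (a)} $Y^i(\mu)$ has more than one point, for every $\mu$.\\
{\bf (b)} The $\|\cdot\|_1$-Hausdorff distance between $Y^i(\mu)$ and $Y^i(\nu)$ is at most $L\,d(\mu,\nu)$.\\
{\bf (c)} $R^i$ is continuous on the compact set $\{(\mu,y):y\in Y^i(\mu)\}$.
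\end{assumption}

Condition (a) says that a coalition always has some influence on its own distribution. For (c), we fix a bounded nondecreasing modulus $\omega$, with $\omega(0^+)=0$, such that $|R^i(\mu,y)-R^i(\nu,y')|\le\omega(\max\{d(\mu,\nu),\|y-y'\|_1\})$.

\begin{proposition}\label{prop:assm}
Condition (b) holds with $L=\tau+L_p$, where
\[
\tau=\tfrac12\max_{i,x,a,x',a',\mu}\|p^i(\cdot|x,a,\mu)-p^i(\cdot|x',a',\mu)\|_1\le1.
\]
Condition (c) holds with $\omega(t)=O(t)$ if the kernels do not depend on $\mu$, or if the rewards do not depend on the action.
\end{proposition}

The proof is in Appendix~\ref{app:assm}. In particular, (b) and (c) hold with $L=1$ whenever the coalitions interact only through their rewards. All the grid worlds of \citet{shao} have dynamics of this kind.

\subsection{Existence of approximate equilibria}

\begin{theorem}[Classification]\label{thm:main}
Let $m\ge2$ and $L>0$. The following are equivalent:\\
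{\bf (i)} every $m$-coalition MFTG satisfying Assm.~\ref{assm} with constant $L$ has an $\varepsilon$-equilibrium for every $\varepsilon>0$;\\
{\bf (ii)} $m\ge3$ and $L\le1$.
\end{theorem}

One might expect the threshold to be $\gamma L<1$, the usual condition for Lipschitz value functions. Our counterexamples, however, have arbitrarily small $\gamma$.

In experiments, exploitability is measured on a test set of initial distributions. This weaker requirement can always be met.

\begin{theorem}[Test distributions]\label{thm:ae}
Suppose that Assm.~\ref{assm} holds, with any $m\ge2$ and any $L$. For every probability measure $\lambda$ on $\bar S$ and every $\varepsilon>0$, some stationary profile satisfies $\max_i\cE^i(\bar\pi;\mu)\le\varepsilon$ for $\lambda$-almost every $\mu$.
\end{theorem}

\section{Construction of Equilibria by Quantization}\label{sec:exist}

The obvious way to use a quantized equilibrium is to project the current mean field on the grid. The difficulty is that two points with the same projection need not be able to reach the same cells, and equilibrium values in adjacent cells can be far apart. We will instead run the quantized game alongside the true one. Assm.~\ref{assm} is in force throughout this section.

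\subsection{Discrete models}

\begin{definition}[Discrete model]
A \defi{discrete model} is a countable set $Z$ of \defi{labels} with the following data. Each label $z$ has a center $\check s_z\in\bar S$, a radius $\rho_z>0$, a mesh $\delta_z>0$, finite $\delta_z$-nets $\check Y^i_z\subset Y^i(\check s_z)$, and a transition map $\check F_z:\prod_i\check Y^i_z\to Z$. Whenever $z'=\check F_z(\check y)$, we require
\begin{equation}\label{eq:model}
d(\check s_{z'},\check y)\le\delta_z,\qquad \rho_{z'}\ge L\rho_z+3\delta_z.
\end{equation}
Let $B_z=\{\mu:d(\mu,\check s_z)\le\rho_z\}$. The model also specifies finitely many labels, called \defi{roots}, whose balls $B_z$ cover $\bar S$.
\end{definition}

An \defi{$\eta$-solution} of the model consists of a bounded function $W:Z\to\RR^m$ and, for each $z$, a mixed Nash equilibrium $\sigma_z$ of the finite stage game
\[
\check Q^i_z(\check y)=R^i(\check s_z,\check y^i)+\gamma W^i(\check F_z(\check y)),
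\]
whose payoff to each player $i$ is within $\eta$ of $W^i(z)$.

\subsection{Storing a label in the mean field}

A \defi{message} of coalition $i$ is a pair $(z,\check y^i)$ with $\check y^i\in\check Y^i_z$. Assign distinct cosets of $\mathbb Q$ in $\RR$ to the messages. We say that $y\in\Delta(S^i)$ \defi{carries} a message if $\|y\|_2^2$ lies in the corresponding coset.

\begin{lemma}[Writing a message]\label{lem:write}
For each message $(z,\check y^i)$ there is a Borel map $B_z\ni\mu\mapsto\bar a\in\bar A^i$ such that $y=\bar F^i(\mu,\bar a)$ carries this message, $\|y-\check y^i\|_1\le L\rho_z+\delta_z$, and $\bar r^i(\mu,\bar a)=R^i(\mu,y)$.
\end{lemma}

To read a move, set $q^i_z(y)=\check y^i$ if $y$ carries $(z,\check y^i)$ and $\|y-\check y^i\|_1\le L\rho_z+2\delta_z$. Otherwise, let $q^i_z(y)$ be the point of $\check Y^i_z$ nearest to $y$, with ties broken in a fixed order.

For $m\ge3$, we define the label of a state $\nu$ by majority vote. Suppose that at least $m-1$ components of $\nu$ carry messages with the same first entry $z$, which is then unique. Let $z'=\check F_z(q^1_z(\nu^1),\dots,q^m_z(\nu^m))$. If $\nu\in B_{z'}$, we set $\Lab(\nu)=z'$. In all other cases, $\Lab(\nu)$ is the first root whose ball contains $\nu$. Thus $\Lab$ is Borel, and $\nu\in B_{\Lab(\nu)}$ for every $\nu$.

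The \defi{encoded profile} of an $\eta$-solution is the following stationary profile. At $\mu$, player $i$ computes $z=\Lab(\mu)$, draws $\check y^i\sim\sigma^i_z$, and writes the message $(z,\check y^i)$ using Lemma~\ref{lem:write}.

\subsection{Exploitability analysis}

\begin{proposition}\label{prop:lift}
Let $m\ge3$. For $\mu\in\bar S$, let $\rho_t(\mu)$ be the largest radius among the labels reachable from $\Lab(\mu)$ in at most $t+1$ steps. The encoded profile of an $\eta$-solution satisfies
\[
\cE^i(\bar\pi;\mu)\le2\sum_{t\ge0}\gamma^t\bigl(\eta+\omega(\rho_t(\mu))\bigr).
\]
\end{proposition}

The reason is that a single coalition cannot change the vote. Whatever it does is read as a legal move of the discrete model with almost the same reward, or a higher one. If $L\le1$, summable meshes keep all the radii small, which gives the implication (ii)$\Rightarrow$(i) of Theorem~\ref{thm:main}.

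If $L<1$, one grid is enough. Let $\check S\subset\bar S$ and $\check A^i\subset\bar A^i$ be finite $\delta$-nets, for $d$ and $\|\cdot\|_1$ respectively. The \defi{discretized MFTG} has transitions $\mathrm{Proj}_{\check S}(\bar F(\check s,\check a))$, where $\mathrm{Proj}_{\check S}$ moves each point by at most $\delta$, and rewards $R^i(\check s,\bar F^i(\check s,\check a^i))$. This is the game of \citet[Section 3.1]{shao}, except that each move is made in the most rewarding way. The two games coincide if the rewards do not depend on the action.

\begin{theorem}[Discretized game and finite populations]\label{thm:grid}
Let $m\ge3$ and $L<1$. From any stationary equilibrium of the discretized MFTG, one can construct a stationary profile such that
\[
\cE^i(\bar\pi;\mu)\le\frac{2}{1-\gamma}\,\omega\Bigl(\frac{3\delta}{1-L}\Bigr)\qquad\text{for all $i$ and $\mu$.}
\]
Suppose instead that coalition $i$ has $N_i$ agents, who independently apply the mean-field action drawn by their central player. Then the same profile, applied to the empirical distributions, satisfies this bound with an extra term $C\max_jN_j^{-1/2}$. The constant $C$ depends only on the game and the grids.
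\end{theorem}

No global optimal point is assumed, and neither the policies nor the deviations need to be Lipschitz. The results of this section and Theorem~\ref{thm:ae} are proved in Appendix~\ref{app:exist}.

\begin{remark}
One does not even need an algorithm that converges on the grid. Set $W_0=0$, and let $W_{n+1}(\check s)$ be any Nash payoff of the stage game with continuation $W_n$. By boundedness, $\|W_k-W_l\|_\infty\le\eta$ for some $k<l$. Use the labels $(n,\check s)$, $k\le n<l$, with values $W_n(\check s)$. A label with $n>k$ plays the equilibrium defining $W_n$ and moves to level $n-1$. A label with $n=k$ plays the one defining $W_l$ and moves to level $l-1$. This is an $\eta$-solution, of the cyclic type studied by \citet{zinkevich}. Proposition~\ref{prop:lift} makes it stationary, and adds $2\eta/(1-\gamma)$ to the bound above.
\end{remark}

\section{Games without Approximate Equilibria}\label{sec:counter}

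The next theorem gives the implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:main}.

\begin{theorem}[Non-existence]\label{thm:counter}
Suppose that $m=2$ and $L>0$, or that $m\ge3$ and $L>1$. For every sufficiently small $\gamma>0$, there is an MFTG that satisfies Assm.~\ref{assm} with constant $L$ and has no $(\gamma^6/100)$-equilibrium. Its rewards depend only on $\mu$, and $L_p\le L$.
\end{theorem}

\begin{proof}[Proof (sketch)]
Assume that an approximate equilibrium exists. We force the value $x(z)$ of a family of subgames to jump at $z=0$, whatever messages are sent. From this jump we build a game in which the smaller positive number wins. Like the example of \citet{sion}, that game has no value, which is a contradiction.

For $m=2$, the game is nearly zero-sum along equilibrium play. Messages then cannot be trusted, and $x(z)$ hardly depends on the past. In subgame $z$, player 1 is paid for exhibiting two points, at distance at most $z/k$, between which $x$ rises by a fixed small amount. Here $k$ is large, so the dynamics contract. This payment creates a rise of $x$ on $[0,z]$, which makes the payment available at $z/2$, and so on.

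For $m\ge3$, expansion amplifies arbitrarily small messages of players $3,\dots,m$ until they can be detected. For $z\ne0$, this deters those players from disturbing the subgame. For $z=0$, any message from them pushes the value towards $1/2$, so it cannot match both one-sided limits. The full proof is in Appendix~\ref{app:counter}.
\end{proof}

\begin{remark}[A bystander restores existence]
Take the game with $m=2$ and $L=1/2$. Add a coalition whose agents choose freely between two states, receive no reward, and appear in no other reward or kernel. By Theorem~\ref{thm:main}, the new game has $\varepsilon$-equilibria for every $\varepsilon>0$.

This game also shows that encoding cannot be replaced by projection. On any product grid with coordinatewise projection, the discretized game has an equilibrium in which players 1 and 2 ignore the bystander. Played by projection, it gives a profile of the two-coalition game, so its exploitability exceeds $\gamma^6/100$ somewhere. Played as in Theorem~\ref{thm:grid}, the same equilibrium has exploitability $O(\delta)$ everywhere.
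\end{remark}

\section{Conclusion}\label{sec:conclusion}

{\bf Summary.} We determined all pairs $(m,L)$ with $m\ge2$ and $L>0$ for which finite space MFTGs are guaranteed to have stationary approximate equilibria. In the positive case, the equilibria can be built from quantized games.

{\bf Related works.} \citet{lambrecht} obtain stationary equilibria for a class of MFTGs formulated with common noise, by reduction to an existence theorem for Markov games. \citet{subramanian} start from a Markov perfect equilibrium of a finite-horizon mean-field game among teams and transfer it to finite populations. \citet{saldi} justify quantization under setwise continuity, which Assm.~\ref{assm}(a) rules out. The closest idea to our construction is that of \citet{barlo}. In their repeated games, stationary equilibria always exist and messages have no lasting physical effect. Here messages perturb the state, and this produces the threshold $L=1$. The example of \citet{levy} has finitely many actions. Ours must remain valid when the players can send arbitrarily rich messages at almost no cost.

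{\bf Limitations and future directions.} Encoded policies are discontinuous and randomize at the coalition level, and the constant $C$ in Theorem~\ref{thm:grid} grows quickly as the grid is refined. The counterexamples use small discount factors and kernels that depend on the mean field. We do not know whether two coalitions that interact only through their rewards always have approximate equilibria, or whether Assm.~\ref{assm}(c) can be removed.

\appendix

\section{Proof of the Sufficient Conditions}\label{app:assm}

\begin{proof}[Proof of Proposition~\ref{prop:assm}]
Fix $\bar a\in\bar A^i$, and let $P_\mu$ be the transition matrix that it induces on $S^i$ at $\mu$. Any two rows of $P_\mu$ are at distance at most $2\tau$. Hence
\[
\|\mu^iP_\mu-\nu^iP_\nu\|_1\le\tau\|\mu^i-\nu^i\|_1+L_p\,d(\mu,\nu),
\]
which gives (b).

If $r^i$ does not depend on the action, then $R^i(\mu,y)=\sum_x\mu^i(x)r^i(x,\mu)$ is Lipschitz. If $p^i$ does not depend on $\mu$, then $R^i(\mu,y)$ is the maximum of $\sum_{x,a}f(x,a)r^i(x,a,\mu)$ over
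\[
\Bigl\{f\ge0:\ \sum_af(\cdot,a)=\mu^i,\ \sum_{x,a}f(x,a)p^i(\cdot|x,a)=y\Bigr\}.
\]
By \citet{hoffman}, the nonempty solution sets of a linear system with a fixed matrix are Lipschitz in the right-hand side, for the Hausdorff distance. So $R^i$ is Lipschitz.
\end{proof}

\section{Analysis of the Encoded Profile}\label{app:exist}

\begin{proof}[Proof of Lemma~\ref{lem:write}]
Let $\mu\in B_z$. By (b), some $y_0\in Y^i(\mu)$ is within $L\rho_z$ of $\check y^i$. By (a) and convexity, $Y^i(\mu)$ contains a nontrivial segment from $y_0$ of length at most $\delta_z$. The strictly convex function $\|\cdot\|_2^2$ is not constant on this segment, so it takes a value in the required coset. An action attaining $R^i$ at such a point has the three properties.

For measurability, enumerate the coset. For each element $u$, consider the pairs $(\mu,\bar a)$ that satisfy $\|y\|_2^2=u$ and the last two properties. By (c), they form a compact set. Take the first $u$ whose section at $\mu$ is nonempty, and the lexicographically smallest $\bar a$ in that section. This choice is Borel.
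\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Consider one step from a state $\mu$ with label $z$. Each player $j\ne i$ draws $\check y^j$ and writes $(z,\check y^j)$. Player $i$ uses any action $\bar a$, and we put $y=\bar F^i(\mu,\bar a)$. The next state $\nu$ satisfies
\begin{equation}\label{eq:step}
\begin{gathered}
\|\nu^i-y\|_1\le\delta_z,\\
\nu^j\text{ carries }(z,\check y^j)\ \text{ and }\ \|\nu^j-\check y^j\|_1\le L\rho_z+2\delta_z\quad(j\ne i).
\end{gathered}
\end{equation}
In fact $\nu^i=y$; the slack will be used for finite populations.

By \eqref{eq:step}, $q^j_z(\nu^j)=\check y^j$ for $j\ne i$, and $z$ wins the vote. Put $\hat y=q^i_z(\nu^i)$ and $z'=\check F_z(\hat y,\check y^{-i})$. By (b), $\nu^i$ is within $L\rho_z+2\delta_z$ of the net $\check Y^i_z$. Thus $\|\nu^i-\hat y\|_1\le L\rho_z+2\delta_z$ in both cases of the definition of $q^i_z$. Now \eqref{eq:model} gives $\nu\in B_{z'}$, so $\Lab(\nu)=z'$. It also gives $\|y-\hat y\|_1\le\rho_{z'}$. Since $\bar r^i(\mu,\bar a)\le R^i(\mu,y)$, we obtain
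\begin{equation}\label{eq:bellman}
\bar r^i(\mu,\bar a)+\gamma W^i(\Lab(\nu))\le\check Q^i_z(\hat y,\check y^{-i})+\omega(\max\{\rho_z,\rho_{z'}\}).
\end{equation}
Given the past, $\hat y$ is independent of $\check y^{-i}$. The conditional expectation of $\check Q^i_z(\hat y,\check y^{-i})$ is therefore at most $W^i(z)+\eta$.

Let $\Sigma=\sum_t\gamma^t(\eta+\omega(\rho_t(\mu_0)))$. Summing \eqref{eq:bellman} along the play with weights $\gamma^t$, we find that every deviation from $\mu_0$ earns at most $W^i(\Lab(\mu_0))+\Sigma$.

If player $i$ conforms, then $\hat y\sim\sigma^i_z$ and $\bar r^i(\mu,\bar a)=R^i(\mu,y)$. So the reverse of \eqref{eq:bellman} holds with $-\omega$ in place of $\omega$, and she earns at least $W^i(\Lab(\mu_0))-\Sigma$.
\end{proof}

\begin{proof}[Proof of (ii)$\Rightarrow$(i) in Theorem~\ref{thm:main}]
We build a discrete model for arbitrary $L$. Fix $\rho>0$ and set
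\[
\delta_n=2^{-n}\rho/6,\qquad\rho_0=\rho,\qquad\rho_{n+1}=\max\{1,L\}\rho_n+3\delta_n.
\]
Then $\rho_n\le2\rho\max\{1,L\}^n$. Let $\check S_0$ be a finite $\rho$-net of $\bar S$, and let $\check S_{n+1}$ be a finite $\delta_n$-net. The labels are the pairs $(n,\check s)$ with $\check s\in\check S_n$, with center $\check s$, radius $\rho_n$ and mesh $\delta_n$. Choose any nets $\check Y^i_z$. The transition sends $\check y$ to level $n+1$, at a nearest point of $\check S_{n+1}$. The roots are the labels of level $0$.

This model has a $0$-solution. Indeed, set $W=0$ at level $H$ and solve the earlier levels by backward induction, using Nash's theorem. The values are bounded uniformly in $H$. By a diagonal argument, $W(z)$ and $\sigma_z$ converge for every $z$ along a subsequence $H\to\infty$. The conditions at each label are closed and involve finitely many labels, so they hold in the limit.

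If $m\ge3$ and $L\le1$, Proposition~\ref{prop:lift} bounds the exploitability at every state by $2\omega(2\rho)/(1-\gamma)$. This tends to $0$ with $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Use the model just constructed. Choose the cosets so that they avoid the countably many atoms of the laws of the $\|\mu^i\|_2^2$ under $\lambda$. Then, for $\lambda$-almost every $\mu$, no component carries a message.

Replace the vote by the rule that player $j$ takes $z$ from the message carried by her own component $\nu^j$. The rest of the definition of the label is unchanged, and the profile is still stationary. At a state without messages, all players compute the same root. The argument following \eqref{eq:step} shows inductively that all conforming players keep the same label, whatever one deviator does. The proof of Proposition~\ref{prop:lift} applies to this common label and gives the bound
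\[
2\sum_{t\ge0}\gamma^t\omega\bigl(2\rho\max\{1,L\}^{t+1}\bigr).
\]
By dominated convergence, it tends to $0$ with $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Take $Z=\check S$, with every label a root, $\check Y^i_z=\bar F^i(z,\check A^i)$, mesh $\delta$, radius $3\delta/(1-L)$ and transition $\mathrm{Proj}_{\check S}$. This is a discrete model, and a stationary equilibrium of the discretized MFTG gives a $0$-solution.

Each coalition now has at most $M<\infty$ messages, so we can use a code that tolerates noise. Say that $y$ carries the message with number $\lfloor\|y\|_2^2/h\rfloor\bmod M$, if there is one. By (a), (b) and compactness, the segment in the proof of Lemma~\ref{lem:write} can be given a length $\ell\in(0,\delta]$ that does not depend on $i$, $\mu$ or $y_0$. On it, $\|\cdot\|_2^2$ covers an interval of length at least $\ell^2/(4|S^i|)$. Choose $h>0$ with $Mh\le\min_i\ell^2/(4|S^i|)$. Then Lemma~\ref{lem:write} holds with the additional property $\|y\|_2^2\in h(\mathbb Z+\frac12)$. Proposition~\ref{prop:lift} gives the first claim.

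In the finite population, fix the current configuration and the mean-field actions. The expected average reward of coalition $j$ is $\bar r^j(\mu,\bar a^j)$. Its next empirical distribution $\nu^j$ is an average of $N_j$ independent unit vectors, with mean $\bar F^j(\mu,\bar a^j)$. Hence
\[
\EE\|\nu^j-\bar F^j(\mu,\bar a^j)\|_1\le\sqrt{|S^j|/N_j}.
\]
Except with probability $O(\max_jN_j^{-1/2})$, all these errors are smaller than $\min\{\delta,h/4\}$. Since $\|\cdot\|_2^2$ is $2$-Lipschitz on the simplex, \eqref{eq:step} then holds, and so does \eqref{eq:bellman}. If player $i$ conforms, her message is also read correctly and the reverse inequality holds. Both sides of \eqref{eq:bellman} are bounded, and $q^i_z(\nu^i)$ is still independent of $\check y^{-i}$. Each step of the summation thus acquires an error $O(\max_jN_j^{-1/2})$, which proves the second claim.
\end{proof}

\section{Construction of the Counterexamples}\label{app:counter}

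This appendix proves Theorem~\ref{thm:counter}. We describe the games as small programs, and first explain how a program becomes an MFTG.

\subsection{From programs to MFTGs}

A \defi{program} has finitely many \defi{phases}, numbered $0,\dots,n$. A \defi{position} $\xi=(p,s)$ is a phase together with a parameter $s$ in a compact box, possibly a single point. At each position, player 1 chooses $(a,a',a'')\in[0,1]^3$ and each player $j\ge2$ chooses $y_j\in[0,1]$. We put $b=y_2$, and write $y$ for the list of all these numbers.

The program specifies Lipschitz rewards $g(\xi,y)\in[-2,2]^m$. For each phase $p$, it also specifies finitely many \defi{exits}, which are disjoint closed sets of values of $y$. An exit leads to a position $(p',f(s,y))$, where $f$ is Lipschitz and defined for all $y$. Nothing is specified about transitions outside the exits. The program has \defi{rate} $\Lambda$ if there are weights $\kappa_p>0$ such that, for every exit and all $s,\tilde s,y$,
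\[
\kappa_{p'}\|f(s,y)-f(\tilde s,y)\|_1\le\Lambda\kappa_p\|s-\tilde s\|_1.
\]

\begin{lemma}\label{lem:embed}
Consider a program of rate $\Lambda<L$. Let $\gamma\le1/16$ and $\epsilon=\gamma^5$. There is an MFTG satisfying Assm.~\ref{assm} with constant $L$, with $L_p\le L$ and rewards depending only on $\mu$, that has the following property. Any $(\gamma\epsilon/100)$-equilibrium induces, for each position $\xi$, a static game $G_\xi$ with Borel payoffs such that:
\begin{enumerate}
\item The action of player $j\ge2$ is the number $y_j$. An action of player 1 determines $(a,a',a'')$ and a \defi{gift} $e\in[0,1]$. Every triple is available with $e=0$.
\item The payoff vector is $g(\xi,y)+(-e,e,0,\dots,0)+\gamma w$, where $w\in[-4,4]^m$ depends on $\xi$ and on the action profile.
\item If $y$ lies in an exit leading to $\xi'$, then $w\in E(\xi')$. Here $E(\xi')$ is the set of vectors within $\epsilon$, in each coordinate, of the payoff of a mixed $\epsilon$-equilibrium of $G_{\xi'}$.
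\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Coding.} Represent $(p,s)$ by the vector $(p,\kappa_ps)$, padded with zeros to lie in a common space $\RR^N$. For $x\in\RR^N$, let $s_p(x)$ be obtained by dividing the parameter coordinates by $\kappa_p$ and clipping them to the box of phase $p$.

A contraction cannot remember the phase by itself. We therefore ask player 1 to announce it through a number $\alpha\in[0,n]$, and we fine her for errors. For each exit $r$, belonging to a phase $p_r$, choose a Lipschitz function $\psi_r(y,\alpha)\in[0,1]$ that equals $1$ when $y$ is in the exit and $|\alpha-p_r|\le1/3$. These closed sets are disjoint, so we can take the supports disjoint. Define
\begin{align*}
\Phi(x,y,\alpha)&=\sum_r\psi_r(y,\alpha)\bigl(p'_r,\ \kappa_{p'_r}f_r(s_{p_r}(x),y)\bigr),\\
\hat g(x,y,\alpha)&=\sum_p(1-|x_1-p|)^+\bigl[g((p,s_p(x)),y)+(-e_p,e_p,0,\dots,0)\bigr],
\end{align*}
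where $e_p=\min\{1,3|\alpha-p|\}$. Both maps are bounded and Lipschitz, and $|\hat g^i|\le3$. Moreover, $\Phi$ is $\Lambda$-Lipschitz in $x$ for $\|\cdot\|_1$.

{\bf The game.} For $j\ge2$, let $S^j=A^j=\{0,1\}$, and let an agent's next state be its action. Let $A^1=\{0,1\}^4$ and $S^1=A^1\sqcup(\{1,\dots,N\}\times\{+,-\})$. For a large constant $K$, read from $\mu$ the quantities
\[
x_l=K\bigl(\mu^1(l,+)-\mu^1(l,-)\bigr),\qquad y_j=\mu^j(1),\qquad (a,a',a'',\alpha/n)=2\sum_{u\in A^1}\mu^1(u)\,u,
\]
where the last vector is clipped to $[0,1]^4$. This makes $\Phi$ and $\hat g$ functions of $\mu$. We set $r^i=\hat g^i(\mu)$. An agent of coalition 1 moves to the state equal to its action with probability $1/2$, and to $(l,\pm)$ with probability $\frac1{4N}\pm\frac{\Phi_l(\mu)}{2K}$.

For large $K$ these are probabilities, and the code of every position can be stored in this way. The kernels at $\mu$ and $\tilde\mu$ differ in norm by
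\[
\|\Phi(\mu)-\Phi(\tilde\mu)\|_1/K\le\bigl(\Lambda+O(1/K)\bigr)d(\mu,\tilde\mu)\le L\,d(\mu,\tilde\mu).
\]
The sets $Y^1(\mu)$ and $Y^1(\tilde\mu)$ are translates by a vector of this norm, and the other reachable sets are full simplexes. So (a) and (b) hold, and (c) follows from Proposition~\ref{prop:assm}.

{\bf The static games.} Fix a $(\gamma\epsilon/100)$-equilibrium. Its values lie in $[-4,4]$. The state following $\mu$ is determined by $\Phi(\mu)$, by the action distribution $\zeta\in\Delta(A^1)$ of coalition 1, and by $y_2,\dots,y_m$. Each central player can choose her own variable freely. Let $G^0_\xi$ be the static game with these actions whose payoff is the value vector at the resulting state, when $\Phi(\mu)$ is the code of $\xi$.

Whenever $\Phi(\mu)$ is the code of $\xi=(p,s)$, one-step deviations show that the play at $\mu$ is an $(\epsilon/100)$-equilibrium of $G^0_\xi$. If $|\alpha-p|>1/3$, player 1 gains at least $1-8\gamma\ge1/2$ by announcing $p$ and keeping $(a,a',a'')$. So such announcements have probability at most $\epsilon/50$.

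Let $G_\xi$ be the restriction of $G^0_\xi$ to $|\alpha-p|\le1/3$. Conditioning player 1's strategy on this event changes each expected payoff by at most $8\epsilon/50$, against any strategies of the others. Hence the expected value of the state following $\mu$ belongs to $E(\xi)$. The three properties now follow from the Bellman equation for the values of the profile.
\end{proof}

From now on we suppose that such an equilibrium exists, and derive a contradiction for small $\gamma$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$. Their bounds depend only on $m$ and $L$, and not on the position or the equilibrium. We write $E^i(\xi)$ for the set of $i$-th coordinates of $E(\xi)$. Rewards that are not mentioned are zero. A phase for which only one destination is given has a single exit, containing every $y$. We will often use the following fact.
\begin{quote}
$(\star)$ In an $\epsilon$-equilibrium, the actions that are worse by at least $\Delta$ than some fixed action, against all actions of the others, have total probability at most $\epsilon/\Delta$.
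\end{quote}

\subsection{Building blocks}

\paragraph{Stopping.} The phase $\ph O$ leads to itself. Every $u\in E(\ph O)$ satisfies $\gamma\inf E^1(\ph O)-2\epsilon\le u^1\le\gamma\sup E^1(\ph O)+\epsilon$. Therefore $|u^1|\le3\epsilon$.

\paragraph{Tests.} A \defi{test} has a \defi{low} exit $\{a\le1/3\}$ and a \defi{high} exit $\{a\ge2/3\}$. One of them leads to $\ph O$ and pays player 1 a bonus of absolute value at most $2\gamma$. The bonus is zero on the other exit and is interpolated linearly in between. With $h(a)=\min\{a,1-a\}$, the rewards are
\[
g^1=1-b^2-h(a)+\text{bonus},\qquad g^2=2ab-b^2-1.
\]
Thus player 2 forecasts $a$ under a quadratic scoring rule. An exit is \defi{preferred} if every value of $\text{bonus}+\gamma w^1$ on it exceeds every value on the other exit by at least $\gamma^4$. A test \defi{outputs} $t$ if $u^1=t+o(1)$ for all $u\in E(\xi)$.

\begin{lemma}\label{lem:test}
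At a test, every $u\in E(\xi)$ satisfies $u^1+u^2=o(1)$ and $u^1=1-\EE b^2+o(1)$, the expectation being taken in the corresponding $\epsilon$-equilibrium. In particular, $-o(1)\le u^1\le1+o(1)$. The test outputs $1$ if the low exit is preferred, and $0$ if the high exit is preferred.
\end{lemma}

\begin{proof}
Let $t=\EE a$. The deviation to $a=e=0$ gives $\EE[h(a)+e]=O(\gamma)$. By independence, $\EE g^2=t^2-1-\EE(b-t)^2$, so the deviation to $b=t$ gives $\EE(b-t)^2=O(\gamma)$. Hence
\[
u^1=1-\EE b^2+O(\gamma)=1-t^2+O(\sqrt\gamma),\qquad u^2=t^2-1+O(\gamma).
\]
If the low exit is preferred, every action with $a>1/3$ is worse than $a=e=0$ by at least $\gamma^4$. For $a<2/3$, this is because $h(a)>1/3$. By $(\star)$, $\PP(a>1/3)\le\gamma$, so $t\le\EE h(a)+\gamma=O(\gamma)$. In the same way, $1-t=O(\gamma)$ if the high exit is preferred.
\end{proof}

\paragraph{Draws.} To imitate a chance move, we use a jointly controlled lottery~\citep{aumann}. Fix positive weights $q_l$ with sum $1$, and disjoint closed arcs $I_l\subset\RR/\mathbb Z$ of lengths $(1-\gamma)q_l$. A \defi{draw} has the exits $\{a+b\in I_l\}$, leading to tests $\xi_l$. Its rewards are $g^1=-g^2=\phi(a+b)$, where $\phi$ is $1$-periodic and $\phi(t)=t(1-t)-1/6$ on $[0,1]$. This function has mean zero, and none of its other Fourier coefficients vanishes.

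\begin{lemma}\label{lem:draw}
At a draw, every $u\in E(\xi)$ satisfies $u^1+u^2=o(\gamma)$ and, for $i\ne2$,
\[
\sum_lq_l\inf E^i(\xi_l)-o(1)\le u^i/\gamma\le\sum_lq_l\sup E^i(\xi_l)+o(1).
\]
\end{lemma}

\begin{proof}
Player 1 can choose $a$ uniformly with $e=0$, and player 2 can choose $b$ uniformly. This proves the lower bound for both $i=1$ and $i=2$. Since $u^1+u^2=O(\gamma)$, it follows that $u^2=O(\gamma)$. The deviations of player 2 then give $\EE\phi(a+b_0)\ge-O(\gamma)$ for every constant $b_0$.

Let $\sigma$ be any weak limit, as $\gamma\to0$, of laws of $a$ on $\RR/\mathbb Z$ with this property. The continuous function $b_0\mapsto\int\phi(a+b_0)\sigma(\mathrm da)$ is nonnegative and has mean zero, so it vanishes. Taking Fourier coefficients shows that $\sigma$ is uniform. Weak convergence to the uniform law is uniform over arcs. By compactness and by the independence of $a$ and $b$, we conclude that $\PP(a+b\in I_l)=q_l+o(1)$.

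This gives both bounds for $i\ge3$. Together with Lemma~\ref{lem:test}, it gives $u^1+u^2=o(\gamma)$. The upper bound for player 1 now follows from the lower bound for player 2 and Lemma~\ref{lem:test}.
\end{proof}

\paragraph{Comparisons.} Each of our two programs contains a family of positions $\ph P_z$, with $z\in[0,1]$ or $z\in[-1,1]$. Put $X(z)=\gamma^{-2}E^1(\ph P_z)$. For $\ell\in[-2,5]$, let $\ph Q^+_{z,\ell}$ be the test whose low exit leads to $\ph P_z$, and whose high exit leads to $\ph O$ with bonus $\gamma^3\ell$. Define $\ph Q^-_{z,\ell}$ by exchanging the roles of the two exits. Property 3 shows that $X(z)$ is nonempty. By Lemma~\ref{lem:test}, for any fixed margin $c_0>0$ and small $\gamma$,
\begin{equation}\label{eq:compare}
\begin{aligned}
\inf X(z)\ge\ell+c_0&\ \Longrightarrow\ \ph Q^+_{z,\ell}\text{ outputs }1\text{ and }\ph Q^-_{z,\ell}\text{ outputs }0,\\
\sup X(z)\le\ell-c_0&\ \Longrightarrow\ \ph Q^+_{z,\ell}\text{ outputs }0\text{ and }\ph Q^-_{z,\ell}\text{ outputs }1.
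\end{aligned}
\end{equation}

\paragraph{Contests.} The phases $\ph H^\pm$ have no parameter, and their reward is $g^1=-h(a)$. With $t=(\min\{a,b-a\})^+$, their exits lead to the following positions:
\[
\begin{array}{c|cc}
&a\le1/3&a\ge2/3\\\hline
\ph H^+&\ph Q^+_{t,\,3/4}&\ph Q^-_{b,\,3/4}\\
\ph H^-&\ph Q^-_{-t,\,1/4}&\ph Q^+_{-b,\,1/4}
\end{array}
\]
We include $\ph H^-$ only when $z$ ranges over $[-1,1]$. For each contest we also include a phase that leads to it. By property 3, the static game of each contest then has an $\epsilon$-equilibrium.

\begin{lemma}\label{lem:contest}
For small $\gamma$, neither of the following can hold:\\
$(+)$ $\sup X(0)\le0.6$, and $\inf X(z)\ge0.9$ for all $z\in(0,1]$;\\
$(-)$ $\inf X(0)\ge0.4$, and $\sup X(z)\le0.1$ for all $z\in[-1,0)$, in a program containing $\ph H^-$.
\end{lemma}

\begin{proof}
Suppose that $(\pm)$ holds, and take an $\epsilon$-equilibrium of $G_{\ph H^\pm}$. By \eqref{eq:compare}, the next test outputs $\mathbf 1\{0<a<b\}$ if $a\le1/3$, and $\mathbf 1\{b=0\}$ if $a\ge2/3$. For the remaining values of $a$ we have $h(a)>1/3$. By $(\star)$, they have probability $O(\epsilon)$. In all three cases, the payoffs of players 1 and 2 sum to at most $o(\gamma)$.

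With $e=0$, player 1 obtains $\gamma\PP(b=0)-o(\gamma)$ by choosing $a=1$. She approaches at least $\gamma\PP(b>0)-o(\gamma)$ by letting $a\downarrow0$. So her equilibrium payoff is at least $\gamma/2-o(\gamma)$. Since $\PP(0<a<b_0)\to0$ as $b_0\downarrow0$, the equilibrium payoff of player 2 is at least $-o(\gamma)$. These two bounds contradict the bound on the sum.
\end{proof}

\subsection{Two coalitions}

Let $m=2$ and $\Lambda=L/2$. Fix an integer $k\ge\Lambda^{-3}$, and put $c=1/(40k)$. We complete the program with two phases.
\begin{itemize}
\item The position $\ph P_z$, $z\in[0,1]$, has rewards $g^1=-g^2=2\gamma^2z$. It leads to $\ph D_{\theta,\theta',\ell}$, where
\[
\theta=a,\qquad\theta'=\min\{1,\ a+a'z/k\},\qquad\ell=5a''-1.
\]
\item The position $\ph D_{\theta,\theta',\ell}$ is a draw between $\ph Q^-_{\theta,\ell-c}$ and $\ph Q^+_{\theta',\ell+c}$, with equal weights.
\end{itemize}
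The weights $\kappa_{\ph D}=1$, $\kappa_{\ph Q^\pm}=\Lambda$ and $\kappa_{\ph P}=\Lambda^2$ show that the program has rate $\Lambda$. Phases without a parameter impose no condition.

{\bf Step 1: the value at $\ph P_z$ is almost unique.} Let $U^1,U^2$ be the payoffs of $G_{\ph P_z}$. By Lemma~\ref{lem:draw}, $U^1+U^2=o(\gamma^2)$ at every action profile. For two $\epsilon$-equilibria $\sigma$ and $\tilde\sigma$, we get
\[
U^1(\sigma)\ge U^1(\tilde\sigma^1,\sigma^2)-\epsilon\ge-U^2(\tilde\sigma^1,\sigma^2)-o(\gamma^2)\ge-U^2(\tilde\sigma)-o(\gamma^2)\ge U^1(\tilde\sigma)-o(\gamma^2).
\]
So $X(z)$ has diameter $o(1)$. Choose any $x(z)\in X(z)$. By Lemmas~\ref{lem:test} and~\ref{lem:draw},
\begin{equation}\label{eq:range}
2z-o(1)\le x(z)\le2z+1+o(1).
\end{equation}

{\bf Step 2: $x(0)\le1/2+o(1)$.} At $z=0$ we have $\theta=\theta'$. Apply \eqref{eq:compare} with margin $c/2$. If $x(\theta)\ge\ell$, then $\ph Q^-_{\theta,\ell-c}$ outputs $0$. Otherwise $\ph Q^+_{\theta,\ell+c}$ outputs $0$. The claim follows from Lemma~\ref{lem:draw}.

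{\bf Step 3: a steep rise is rewarded.} Define the nondecreasing function
\[
\Omega(t)=\sup\{x(\theta')-x(\theta):0\le\theta\le\theta'\le1,\ \theta'-\theta\le t\}.
\]
Suppose that $z>0$ and $\Omega(z/k)>4c$. At $\ph P_z$, player 1 can then select $\theta,\theta'$ with $x(\theta')-x(\theta)>4c$. By \eqref{eq:range}, she can also select $\ell=(x(\theta)+x(\theta'))/2$. Both tests of the draw output $1$, by \eqref{eq:compare}. Hence $x(z)\ge1-o(1)$.

{\bf Step 4: descent.} Suppose that $\Omega(z)\ge1/4$ for some $z\in(0,1]$. Cutting intervals into $2k$ equal parts gives $\Omega(z/(2k))\ge1/(8k)>4c$. By Steps 2 and 3,
\[
\Omega(z/2)\ge x(z/2)-x(0)\ge1/2-o(1)\ge1/4.
\]
The error term is uniform in $z$, so the argument can be repeated indefinitely. It starts at $z=1$, by \eqref{eq:range} and Step 2. Therefore $\Omega(t)\ge1/4$ for all $t>0$. Step 3 now gives $x(z)\ge1-o(1)$ for all $z>0$.

Together with Steps 1 and 2, this is case $(+)$ of Lemma~\ref{lem:contest}, a contradiction.\qed

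\subsection{Three or more coalitions}

Let $m\ge3$ and $1<\Lambda<L$. Write $[\,\cdot\,]$ for clipping to $[-1,1]$. We complete the program as follows.
\begin{itemize}
\item For $1\le j\le m$ and $s\in[-1,1]$, the position $\ph T^j_s$ is a test. Its low exit leads to $\ph T^j_{[\Lambda s]}$. Its high exit leads to $\ph O$ with bonus $\gamma(1-3s)/2$. If $j\ge3$, player $j$ receives $g^j=b^2-1$ at this position.
\item For $s\in[-1,1]^m$, the position $\ph D_s$ is a draw among the tests $\ph T^j_{s_j}$. The weights are $q_j=1/(100m)$ for $j\ge3$, and $q_1=q_2$. Thus $0.495\le q_1\le0.5$.
\item The position $\ph P_z$, $z\in[-1,1]$, leads to $\ph D_s$. Here, with $y_*=\max_{j\ge3}y_j$,
\[
s_1=[z-y_*],\qquad s_2=[z+y_*],\qquad s_j=[2y_j-|z|]\quad(j\ge3).
\]
\end{itemize}
The weights $\kappa_{\ph T^j}=\kappa_{\ph D}=1$ and $\kappa_{\ph P}=\kappa_{\ph Q^\pm}=m$ show that the program has rate $\Lambda$.

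{\bf Step 1: $\ph T^j_s$ outputs $\mathbf 1\{s>0\}$ for every $s\ne0$.} At $s=1$ the bonus is $-\gamma$, so the low exit is preferred, by Lemma~\ref{lem:test}. For $s>0$ the bonus is at most $\gamma/2$. So if the low exit is preferred at $[\Lambda s]$, the same lemma shows that it is preferred at $s$. Every $s>0$ reaches $1$ after finitely many iterations, and induction shows that the low exit is preferred for all $s>0$. Similarly, the bonus is $2\gamma$ at $s=-1$ and at least $\gamma/2$ for $s<0$, so the high exit is preferred for all $s<0$.

For $j\ge3$, Lemma~\ref{lem:test} also gives $u^j=-u^1+o(1)$ at $\ph T^j_s$. At $\ph T^l_s$ with $l\ne j$, we have $u^j=o(1)$.

{\bf Step 2: the case $z\ne0$.} Let $j\ge3$, and apply Step 1 and Lemma~\ref{lem:draw}. In $G_{\ph P_z}$, player $j$ receives $o(\gamma^2)$ if $y_j=0$, and $-q_j\gamma^2+o(\gamma^2)$ if $y_j>|z|/2$. By $(\star)$, we have $y_*\le|z|/2$ with probability $1-o(1)$. On this event, $s_1$ and $s_2$ both have the sign of $z$. The payoff of player 1 is at most $\gamma^2(1+o(1))$ in any case, and is at least $-o(\gamma^2)$ when $e=0$. Lemma~\ref{lem:draw} therefore gives
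\[
\inf X(z)\ge0.99-o(1)\quad(z>0),\qquad\sup X(z)\le0.01+o(1)\quad(z<0).
\]

{\bf Step 3: the case $z=0$.} By Step 2 and Lemma~\ref{lem:contest}, we must have both $\sup X(0)>0.6$ and $\inf X(0)<0.4$. Let $U^i$ be the payoffs of $G_{\ph P_0}$ divided by $\gamma^2$. There are thus $\epsilon$-equilibria $\sigma$ and $\tilde\sigma$ of $G_{\ph P_0}$ with $U^1(\sigma)>0.59$ and $U^1(\tilde\sigma)<0.41$.

By Lemma~\ref{lem:draw}, $U^1+U^2=o(1)$ everywhere. Write $U^1=V-\hat e$, where $\hat e=e/\gamma^2$ and $V=w^1/\gamma$. If $y_*>0$, then $s_1<0<s_2$, so $V\in[0.49,0.51]$. If $y_*=0$, then $V$ is a function $V_0$ of the actions of players 1 and 2 alone, and $-o(1)\le V_0\le1+o(1)$.

We want to compare $\sigma$ and $\tilde\sigma$, but the gift is paid in both cases, whereas $V_0$ matters only when $y_*=0$. Let $t$ and $\tilde t$ be the probabilities of this event under $\sigma$ and $\tilde\sigma$. Put $v=V_0(\sigma^1,\tilde\sigma^2)-1/2$, and let $\bar e\ge0$ be the mean of $\hat e$ under $\sigma^1$. The deviation of player 2 from $\sigma$ to $\tilde\sigma^2$ and that of player 1 from $\tilde\sigma$ to $\sigma^1$ give
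\begin{equation}\label{eq:cross}
\begin{aligned}
tv-\bar e&\ge U^1(\sigma)-0.51-o(1),\\
\tilde tv-\bar e&\le U^1(\tilde\sigma)-0.49+o(1).
\end{aligned}
\end{equation}
The first inequality shows that $0<v\le1/2+o(1)$. Moreover, player 1 can deviate from $\tilde\sigma$ to an action with $e=0$, so $U^1(\tilde\sigma)\ge0.49(1-\tilde t)-o(1)$. Subtracting the two inequalities in \eqref{eq:cross}, we obtain
\[
U^1(\sigma)-U^1(\tilde\sigma)-0.02-o(1)\le(t-\tilde t)v\le\tfrac12(1-\tilde t)+o(1)\le\tfrac1{0.98}U^1(\tilde\sigma)+o(1).
\]
Since $\sigma$ and $\tilde\sigma$ can be chosen to approach the two ends of $X(0)$, this gives
\begin{equation}\label{eq:ends}
\sup X(0)\le2.03\inf X(0)+0.02+o(1).
\end{equation}
It follows that $\sup X(0)\le0.7$ or $\inf X(0)\ge0.3$. Indeed, if $\inf X(0)<0.3$, the right-hand side of \eqref{eq:ends} is below $0.7$.

The proof of Lemma~\ref{lem:contest} uses the bounds $0.6$ and $0.4$ only to apply \eqref{eq:compare} at the thresholds $3/4$ and $1/4$. It therefore holds unchanged with $0.7$ and $0.3$, using the margin $c_0=0.05$. With Step 2, either alternative gives a contradiction. This completes the proof of Theorem~\ref{thm:counter}.\qed

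\end{document}
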